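# A Deep-Center Cut Algorithm for Convex MINLP Problems with Small Certificates: Subexponentially Many Evaluations at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting plane methods for convex mixed-integer nonlinear programming (MINLP) need exponentially many constraint evaluations in the worst case, yet many instances can be settled by a few well-chosen cuts. We show that such cuts can be exploited without being known, even when the variable ranges are huge and the tolerance is tiny.

Let $c_0=1/2000$. Consider a bounded problem with $d$ variables, $d$ sufficiently large, whose linear constraints and radius tolerance have at most $2^{d^{c_0}}$ bits per number. Suppose that $2^{d^{c_0}}$ valid cuts exclude all wrong integer assignments at some objective level. Our algorithm attains that level, or proves that no solution with the prescribed interior radius does, after an expected number of at most $2^{d^{1-c_0}}$ evaluations and fixed-integer subproblems. For pure integer problems no tolerance is needed. Other computation is not counted. The proof rests on a new geometric theorem: subexponentially many deep points meet every heavy halfspace of a distribution with such encoding length.

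## 1 Introduction

Many methods for convex MINLP build a polyhedral approximation of the nonlinear constraints. Examples are outer approximation (OA) (Duran & Grossmann, 1986) and the extended cutting plane (ECP) method (Westerlund & Pettersson, 1995). They differ mainly in where the constraints are linearized. The center-cut algorithm of Kronqvist et al. (2018), following Elzinga & Moore (1975), uses the center of the largest inscribed ball. Its authors prove finite convergence and observe that good solutions often appear within a few iterations.

Worst-case theory cannot explain such behavior. With $m$ integer variables, the necessary number of evaluations is $2^m$, up to factors polynomial in the dimension and the number of accuracy bits (Basu & Oertel, 2017; Basu et al., 2023). However, optimality can be certified by finitely many cuts (Baes et al., 2016), and experiments show that few cuts often suffice (Halbig et al., 2024). We therefore ask: *if a few cuts settle an instance, can suitably chosen centers avoid the exponential worst case?*

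The closest results come from learning theory. Patel & Vempala (2026) learn an intersection of $k$ halfspaces in $\mathbb R^d$ with relative margin $\rho$, in time exponential in $\sqrt{d\log(1/\rho)\log k}$. This exponent is at least $d$ once $\log(1/\rho)\ge d$, which can happen when bounds or tolerances have only $d$ bits. Alman et al. (2026) need no margin, but their exponent $\sqrt d(\log d)^{O(k)}$ is useful only for very small $k$. To our knowledge, no bound of the form $2^{o(d)}$ was known for convex MINLP with polynomially many certifying cuts and general data of polynomial encoding length.

Here we prove the bound $2^{d^{1-c_0}}$, allowing both the number of cuts and the encoding length to reach $2^{d^{c_0}}$. It improves on the worst case for pure integer problems, and also when the number of continuous variables is $O(m)$. In the mixed case, optimality is measured by a radius tolerance, as in the center-cut algorithm. The result counts calls to the nonlinear functions and subproblems; it is not a running-time bound.

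## 2 Background

We consider
$$\min\ \mathbf c^Tz,\qquad z=(x,y)\in N\cap L\cap Y, \tag{P}$$
where $N=\{z: g_i(z)\le0,\ i=1,\dots,l\}$, $L$ is a polytope, $Y=\mathbb R^n\times\mathbb Z^m$ and $d=n+m$. The optimal value is $v^*$, and $\varphi(y)$ is the optimal value with $y$ fixed. Infeasible problems have value $+\infty$. If $n>0$, a radius tolerance $r>0$ is given.

**Assumption 1.** The functions $g_i$ are convex on $\mathbb R^d$. They are accessed through *calls*. A call either returns values and subgradients at a point, or solves (P) with $y$ fixed. For $n=0$, the second type of call reduces to the first.

**Assumption 2.** The coefficients defining $L$, which include variable bounds, and the tolerance $r$ are rational numbers of encoding length at most $2^{d^{c_0}}$.

**Assumption 3.** The dimension $d$ exceeds a sufficiently large absolute constant.

If $g_i(p)>0$ and $\zeta$ is a subgradient at $p$, then the cut
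$$g_i(p)+\zeta^T(z-p)\le0 \tag{1}$$
is valid for $N$ and excludes an open halfspace containing $p$.

**Definition 1.** A *certificate at level* $\gamma\in\mathbb R$ is a family of closed halfspaces containing $N$ such that every $(x,y)\in L\cap Y$ in their intersection with objective value at most $\gamma$ satisfies $\varphi(y)\le\gamma$.

For $\gamma<v^*$, this is a polyhedral approximation whose mixed-integer linear programming (MILP) bound exceeds $\gamma$. For $\gamma\ge v^*$, it is an approximation admitting no wrong integer assignment at that level.

We next define a finite set $P\subseteq L\cap Y$ of *candidates*. For $n=0$, let $P=L\cap Y$. Otherwise, cover the range of $x$ by a grid of closed cubes of side $r/n$. For each cube and each $y$, include one vertex minimizing the objective over the corresponding part of $L$, if that part is nonempty.

Call a feasible solution *$r$-interior* if the ball of radius $r$ around it lies in $N$. For every such solution there is a feasible candidate with no larger objective value. Constructing $P$ requires no calls.

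## 3 The deep-center cut algorithm

We measure centrality by the number of candidates that a cut must remove. For a probability measure $\mu$ with finite support, the *depth* of a point $p$ is the least measure of an open halfspace containing $p$. This is Tukey depth, as in the centerpoint method of Basu & Oertel (2017), but our centers need not be integral.

A deep point yields a cut only if it lies outside $N$. We therefore use a set of centers. Put
$$D=d+1,\qquad s=D^{1/1000},\qquad \delta=\exp(-2D/s^2).$$

**Definition 2.** A *center set* of $\mu$ is a set of at most $\exp(3D/s^2)$ points, each of depth at least $\delta$, that meets every open halfspace of measure at least $e^{-s}$.

Theorem 1 shows that the center sets used below exist. They depend only on the candidates, so finding them requires no calls.

**Algorithm 1** Pseudo-code of the deep-center cut algorithm

```
1. Set Z = P and UB = ∞. Let LB always denote the least objective
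   value on Z (∞ if Z is empty).
2. While LB < UB:
   2.a Sort Z by objective value. For each i ≥ 0 with 2^i ≤ |Z|,
       let Z_i consist of the first 2^i candidates.
   2.b For each i, evaluate the constraints on a center set of the
       uniform measure on Z_i. Generate cut (1) at each point outside N.
   2.c For each i, draw a candidate uniformly from Z_i, solve (P) with
       its integer part fixed, and update the incumbent value UB.
   2.d Delete from Z all candidates violating a cut.
3. Return the incumbent, if there is one.
```

Feasible candidates are never deleted. Thus LB is a lower bound for all $r$-interior solutions, and for all feasible solutions when $n=0$. The center set of $Z_0$ is the best candidate itself. Each iteration therefore deletes that candidate or is the last one, and the algorithm terminates.

## 4 Illustrative examples

A small certificate does not by itself help the standard methods. Let $y\in\{0,1\}^m$ and $v=2y-\mathbf 1$, and consider
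$$\max\Big\{\frac{\|v\|^2}{m},\ \Big(1-\frac1{2m}\Big)v_1^2\Big\}\le1-\frac1m .$$
This is the ball example of Hijazi et al. (2014) with an added slab. Two cuts on $v_1$ prove infeasibility.

At a vertex $v'$, only the first term is active, and the cut is $1+2\langle v',v-v'\rangle\le0$. In the $y$-space, every other vertex satisfies it at distance at least $3/(4\sqrt m)$. Hence ECP, OA, and the center-cut algorithm with a smaller radius tolerance all visit $2^m$ vertices.

A standard hiding argument shows that no method achieves a polynomial bound, and that $c_0$ cannot exceed $1/2$.

**Proposition 1.** *Let $m$ be large. Suppose that an algorithm decides feasibility of problems in $m$ binary variables with error probability at most $1/3$, for any valid choice of subgradients. Then it cannot always stop within $e^{\sqrt m/40}$ calls on infeasible problems that $2m$ cuts prove infeasible.*

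*Proof.* Use the constraint $\max_{u\in U}\langle u,v\rangle\le1/4$. In the base instance, $U$ is the ball of radius $m^{-1/4}$. Consider two random modifications.

In the first, add to $U$ a set of $2m$ independent uniform vectors from $\{\pm m^{-1/2}\}^m$. Each excludes a given vertex with probability at least $1/3$. They prove infeasibility with probability at least $1-(8/9)^m$.

In the second, draw a vertex $v^0$ uniformly and retain only those $u$ in the ball with $\langle u,v^0\rangle\le1/4$. Then $v^0$ is feasible.

By Hoeffding's inequality, the base answer to a fixed query is invalid with probability at most $2me^{-\sqrt m/2}$ in the first case and $e^{-\sqrt m/32}$ in the second. Return the base answer whenever it is valid. In both cases, the first $e^{\sqrt m/40}$ answers agree with the base run with probability $1-o(1)$. The algorithm cannot be correct on both. □

## 5 Proof of convergence

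Let $\mu$ be a probability measure on a finite set of points in $\mathbb R^d$. Let $\nu$ be a probability measure on a finite set of affine functions. All weights are positive, and in Lemmas 1–4 we assume
$$1\le|w(z)|\le2^{2^s} \tag{2}$$
for all these points $z$ and functions $w$. We write $w(z)=\langle\hat z,w\rangle$ with $\hat z=(z,1)$. The matrix $(w(z))$ has rank at most $D$.

A *rectangle* $R=A\times B$ consists of a nonempty set of points and a nonempty set of functions. Its measure is $|R|=\mu(A)\nu(B)$. The *density* of an event in $R$ is its conditional probability. We call $R$ *$\theta$-clean* if $|w(z)|\le\theta$ throughout $R$. Put
$$a=s^6,\qquad \Delta=a^{50},\qquad \eta=\Delta/D,\qquad T=D/s^3 .$$
All estimates are for large $D$, and $\tilde O$ hides powers of $\ln D$.

The main step removes a sparse layer of large entries. Its cost is well below $\Delta$ and does not depend on their magnitudes. The statement is a thresholded relative of a conjecture of Lovett (2016) on sparse low-rank matrices. The proof starts with a density decrement, as in Hunter et al. (2024). Its normalization is a regularized scatter estimator (Maronna, 1976), related to the transformation of Forster (2002).

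**Lemma 1.** *Let $\theta>0$, and suppose that $|w(z)|>\theta$ has density at most $4\eta$ in $R$. Then $R$ contains a $D\theta$-clean rectangle of relative measure at least $e^{-5\Delta/a}$.*

*Proof.* **Step 1: a regular rectangle.** Choose $A\times B\subseteq R$ minimizing the density of $|w(z)|>\theta$ plus $(a/D)\ln(|R|/|A\times B|)$. Its density $\eta_*$ is at most $4\eta$, and its relative measure is at least $e^{-4\Delta/a}$. Condition $\mu,\nu$ on $A,B$, and put
$$S_w=\{z\in A:|w(z)|>\theta\},\qquad b(z,w)=1_{S_w}(z)-\eta_* .$$

By minimality, the integral of $b$ over a subrectangle of measure $p$ is at least $-(a/D)p\ln(1/p)$. Also $\mathbb Eb=0$. Let $J$ be a union of cells in a partition into $K$ rectangles. Summing over the other cells gives
$$\mathbb E[b1_J]\le(a/D)\ln K. \tag{3}$$

**Step 2: normalization.** Let $q=8D$, and choose $\sigma>0$ with $q\sigma\|w\|^2\le\theta^2$ for all $w\in B$. Brouwer's theorem, applied on the set $q\sigma I\preceq\Psi\preceq q\sigma I+q\mathbb E\hat z\hat z^T$, gives a matrix satisfying
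$$\Psi=q\,\mathbb E\frac{\hat z\hat z^T}{1+\hat z^T\Psi^{-1}\hat z}+q\sigma I .$$
Define
$$\lambda=q\mu,\qquad \xi_z=\frac{\Psi^{-1/2}\hat z}{\sqrt{1+\hat z^T\Psi^{-1}\hat z}},\qquad \Gamma(U)=\sum_{z\in U}\lambda(z)\xi_z\xi_z^T .$$
Then $\|\xi_z\|\le1$ and
$$\Gamma(A)+q\sigma\Psi^{-1}=I. \tag{4}$$

Taking traces gives $\mathbb E\|\xi_z\|^2\le1/8$. Hence $A_0=\{z\in A:\|\Psi^{-1/2}\hat z\|\le1\}$ has $\mu(A_0)\ge3/4$. By (4), the neighborhood
$$O_\rho(z)=\{z'\in A:|\langle\xi_z,\xi_{z'}\rangle|\ge\rho\}$$
has $\lambda$-measure at most $\rho^{-2}$.

**Step 3: typical functions.** Put $a_1=500a\ln D$. We claim that each of the following fails with $\nu$-probability at most $1/10$:

1. $\lambda(S_w)\le320\Delta$.
2. $\|\Gamma(S_w)\|_F\le500a$.
3. $\lambda(S_w\cap O_{\sqrt\eta}(z))\le a_1$ for all $z$ outside a set of $\mu$-measure at most $D^{-2}$.

The first is Markov's inequality.

For the second, (3) gives $\mathbb E[b\,\epsilon(z)\epsilon'(w)]\le2(a/D)\ln4$ for all sign functions $\epsilon,\epsilon'$. Grothendieck's inequality states that replacing signs by vectors of norm at most one, and products by inner products, increases this maximum by a factor less than two (Krivine, 1979). Apply it to $\xi_z\xi_z^T$ and the normalized matrices $\Gamma(S_w)-\eta_*\Gamma(A)$. This gives
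$$\mathbb E_w\|\Gamma(S_w)-\eta_*\Gamma(A)\|_F\le45a .$$
Since $\eta_*\|\Gamma(A)\|_F\le4\eta\sqrt D\le1$, Markov's inequality applies.

Suppose the third fails with probability above $1/10$. A sample of $D^2$ points contains a violating point for each failing $w$ with probability above $1/2$. Some sample therefore serves functions of total measure at least $1/20$. Assign each of them to one violating sample point $z$, and let $J$ pair it with $O_{\sqrt\eta}(z)$. Then $J$ is a union of cells in a partition into at most $2D^2+1$ rectangles, and
$$\mathbb E[b1_J]\ge(a_1-4)/(20q).$$
This contradicts (3). Call $w$ *typical* if it has all three properties.

**Step 4: a common exceptional region.** Put
$$j=\lceil2\cdot10^6a^2\rceil,\qquad \tau=1/(20j),\qquad \rho=\tau/a_1 .$$
For a typical $w$, start with $U=S_w$. While the points $z$ with $\lambda(U\cap O_\rho(z))>\tau$ have $\mu$-measure above $D^{-2}$, choose one and delete $O_\rho(z)$ from $U$.

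Each deleted piece $U_i$ has $\|\Gamma(U_i)\|_F\ge\tau\rho^2$. The pieces are disjoint, and positive semidefinite matrices have nonnegative inner products. Thus $\sum_i\|\Gamma(U_i)\|_F^2\le\|\Gamma(S_w)\|_F^2$, and the number of steps is at most
$$t_1=\lceil(500a/(\tau\rho^2))^2\rceil=\tilde O(a^{18}).$$

A sequence of $t_1$ independent points begins with a complete run of this process with probability at least $D^{-2t_1}$. Fix a sequence that does so for a set $B_1$ of typical functions with $\nu(B_1)\ge0.7D^{-2t_1}$. Let $C$ be the union of the neighborhoods $O_\rho$ of its points. Then $\lambda(C)\le t_1/\rho^2=\tilde O(a^{24})$.

For $w\in B_1$ and all $z$ outside a set of $\mu$-measure at most $2D^{-2}$, splitting the inner products at $\sqrt\eta$ and $\rho$ gives
$$\sum_{z'\in S_w\setminus C}\lambda(z')|\langle\xi_z,\xi_{z'}\rangle|\le320\Delta\sqrt\eta+a_1\rho+\tau\le3\tau .$$
Here $\Delta\sqrt\eta=s^{-50}$, whereas $\tau$ has order $s^{-12}$.

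The nonzero eigenvalues of $\Gamma(U)$ are those of the matrix $(\langle\xi_z,\xi_{z'}\rangle\lambda(z'))_{z,z'\in U}$, so they are bounded by its largest absolute row sum. The excluded points add at most $2q/D^2\le\tau$ to the operator norm. Therefore
$$\Gamma(S_w\setminus C)\preceq\frac1{5j}I\qquad(w\in B_1). \tag{5}$$

**Step 5: representatives of that region.** Let $t_2=\lceil(t_1/\rho^2)^2\rceil=\tilde O(a^{48})$, and draw independent points $z_1,\dots,z_{t_2}$. We claim that for each $w\in B_1$, with probability at least $\frac34q^{-t_2}$, all of them avoid $S_w$ and
$$\Gamma(C)\preceq\sum_i\xi_{z_i}\xi_{z_i}^T+G \tag{6}$$
for some symmetric $G$ with $\|G\|_F\le502a$.

If $\lambda(C\setminus S_w)\le1$, any points outside $S_w$ will do, with $G=\Gamma(C)$.

Otherwise, all the points lie in $C\setminus S_w$ with probability at least $q^{-t_2}$. Conditionally, the matrix
$$\frac{\lambda(C\setminus S_w)}{t_2}\sum_i\xi_{z_i}\xi_{z_i}^T$$
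has mean $\Gamma(C\setminus S_w)$ and mean squared Frobenius error at most one. Its error is at most two with probability at least $3/4$. Its scalar factor is at most one, and $\|\Gamma(C\cap S_w)\|_F\le500a$. This proves the claim.

Fix a sequence that works for a set $B_2\subseteq B_1$ with $\nu(B_2)\ge\exp(-\tilde O(a^{48}))$. Fix also one matrix $G$ satisfying (6). It has fewer than $j$ eigenvalues above $1/2$.

**Step 6: the remaining functions are nearly dependent.** Write $\tilde u=\Psi^{1/2}u$. Given $w_1,\dots,w_j\in B_2$, choose $u=\sum_i\alpha_iw_i$ with $\max_i|\alpha_i|=1$ such that $\tilde u$ is orthogonal to the eigenvectors of $G$ with eigenvalue above $1/2$.

Outside $\bigcup_iS_{w_i}$, and in particular at the representatives, we have $|\langle\xi_z,\tilde u\rangle|\le j\theta$. Split $A$ into $C$, the set $\bigcup_iS_{w_i}\setminus C$, and the rest. Equations (4)–(6) give
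$$\|\tilde u\|^2\le\Big(\frac12+\frac15\Big)\|\tilde u\|^2+(t_2+q+1)j^2\theta^2 .$$
Since $t_2<D$, it follows that $\|\tilde u\|<\beta:=7j\sqrt D\,\theta$.

Now choose $i\ge0$ and $w_1,\dots,w_i\in B_2$ maximizing $\operatorname{vol}(\tilde w_1,\dots,\tilde w_i)/\beta^i$. Here vol is the volume of the spanned parallelepiped, and it equals one for $i=0$. Each chosen vector has distance at least $\beta$ from the span of the others, since otherwise deleting it would increase the ratio. By the preceding paragraph, $i<j$.

Adding or exchanging a vector cannot increase the ratio either. Thus, for every $w\in B_2$, the vector $\tilde w$ is within $\beta$ of a combination of the chosen vectors with coefficients in $[-1,1]$. Consequently,
$$|w(z)|\le j\theta+\beta\le D\theta\qquad\text{for } z\in A_0\setminus(S_{w_1}\cup\dots\cup S_{w_i}),\ w\in B_2 .$$
These points have $\mu$-measure at least $3/4-320j\Delta/q\ge1/2$. As $\Delta/a=a^{49}$, the rectangle has the required measure. □

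The next lemma treats a limited range of magnitudes. Guessing several points on the same side of a hidden hyperplane is an idea used by Patel & Vempala (2026). The entropy bound for a conditioned sample is standard (Csiszár, 1984). Put $\delta_+=\exp(-D^{2/3})$.

**Lemma 2.** *Let $R=A\times B$ be $\Lambda$-clean, and let $e^{-s^3}\Lambda\le\theta\le\Lambda$. Condition $\mu,\nu$ on $A,B$.*

*(a) If $\Pr[w(z)>\theta]\ge\delta_+$, then some point $p$ has depth at least $\exp(-D^{0.9})$ and satisfies $\nu\{w:w(p)>0\}\ge\exp(-D^{0.9})$.*

*(b) Suppose instead that $\Pr[w(z)>\theta]<\delta_+$ and $\Pr[|w(z)|\le\theta]\ge e^{-f}$, where $\eta\le f\le2s$. Then $R$ contains a $12D\theta$-clean rectangle of relative measure at least $\exp(-s^4\sqrt{Df})$.*

*Proof.* Choose from $B$ a maximum-volume basis $(w_l)$ of its span. Every member of $B$ has coefficients in $[-1,1]$ in this basis. The *code* of $z$ is the vector obtained by rounding each $4Dw_l(z)/\theta$ to a nearest integer. For $t\le D$, a sum of $t$ codes takes at most $K_0=\exp(2Ds^3)$ values. Define
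$$C(i,S)=\{p\in\operatorname{conv}A:\ |4Dw_l(p)/\theta-S_l/i|\le1/2\text{ for all }l\}.$$
This compact convex set contains the mean of any $i$ points with code sum $S$. Each $w\in B$ varies on it by at most $\theta/4$.

(a) Let $t=\lceil D^{1/6}\rceil$ and $\delta'=\delta_+/(2DtK_0^{1/t})$. Call $(i,S)$ *good* if $C(i,S)$ contains a point of depth at least $\delta'$.

If $(i,S)$ is not good, then $C(i,S)$ is covered by open halfspaces of measure below $\delta'$. By Helly's theorem, $D$ of them suffice. Their union $H(i,S)$ has measure at most $D\delta'$. It contains at least one of any $i$ points with code sum $S$, since one of its halfspaces contains their mean. For good pairs, put $H(i,S)=\emptyset$.

Draw $t$ independent points, with total code sum $S$. Suppose no nonempty subfamily gives a good pair. We can then remove a point lying in $H(t,S)$, subtract its code, and repeat until none remain.

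For a fixed starting value $S$ and a fixed order of removal, each point must lie in a set of measure at most $D\delta'$ determined by the earlier points. The supposed event therefore has probability at most
$$K_0\,t!\,(D\delta')^t\le\delta_+^t/2 .$$

By Jensen's inequality, a random $w$ exceeds $\theta$ at all $t$ points with probability at least $\delta_+^t$. Hence some tuple has a good subfamily and has this property for functions of measure at least $\delta_+^t/2$. All these functions are positive at the deep point given by that subfamily. Both $\delta'$ and $\delta_+^t/2$ exceed $\exp(-D^{0.9})$.

(b) Let $t=\lceil\sqrt{D/f}\rceil$. Draw $z_1,\dots,z_t$ and $w$ independently. Let $S$ be the code sum, $p(S)$ its probability, and $\mu_S$ the conditional law of $z_1$ given $S$.

With probability at least $e^{-tf}$, all $|w(z_i)|\le\theta$. Each of the events
$$p(S)<e^{-tf}/(4K_0),\qquad \mu_S\{z:w(z)>\theta\}>\theta/\Lambda$$
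has probability at most $e^{-tf}/4$. For the second, Markov's inequality gives the bound $\delta_+e^{s^3}$, and $tf\le2\sqrt{2sD}$.

We can thus fix a tuple and a set $B'$ with $\nu(B')\ge e^{-tf}/2$ on which all $|w(z_i)|\le\theta$ and neither event occurs. By symmetry, the mean of $\mu_S$ lies in $C(t,S)$. For $w\in B'$ we obtain $\mathbb E_{\mu_S}w\ge-2\theta$ and $\mathbb E_{\mu_S}\max(w,0)\le2\theta$. Hence $\mathbb E_{\mu_S}|w|\le6\theta$.

Choose a maximum-volume basis $(w'_l)$ from $B'$, and let $A'=\{z\in A:\sum_l|w'_l(z)|\le12D\theta\}$. Then $A'\times B'$ is $12D\theta$-clean, and $\mu_S(A')\ge1/2$.

The law of the tuple given $S$ has relative entropy $\ln(1/p(S))$ with respect to $\mu^t$. Superadditivity and data processing give
$$\tfrac12\ln\frac1{\mu(A')}-\ln2\le \mathrm{KL}(\mu_S\|\mu)\le\frac1t\ln\frac1{p(S)}\le3s^3\sqrt{Df}.$$
Together with the bound on $\nu(B')$, this proves (b). □

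To obtain partitions, we adapt the recursion of Nisan & Wigderson (1995), replacing rank by logarithms of minors. Let $h=\lceil2s\rceil$, and let $Q$ be the least power of two above $12eD(8D)^h$. Thus $\ln Q=O(s\ln D)$.

**Lemma 3.** *Let $\theta\ge e^{-s^3}$ and $\kappa\ge\ln D$. Declare some subrectangles of $R$ active. Suppose that each active rectangle has measure at least $e^{-D}|R|$ and contains a $12D\theta$-clean rectangle of relative measure at least $e^{-\kappa}$. Then $R$ has a partition into $e^{O(s\kappa)}$ rectangles, each inactive or $Q\theta$-clean.*

*Proof.* Let $V_\vartheta(R')$ be the maximum of $\ln(|\det M|/\vartheta^j)$ over all $j\times j$ submatrices $M$ of $R'$. The empty submatrix gives the value zero. By (2), $V_{12D\theta}(R)\le D(2^s+s^3)\le2^h$.

If $A'\times B'\subseteq A\times B$ is $\vartheta$-clean, then
$$V_{8D\vartheta}(A'\times B)+V_{8D\vartheta}(A\times B')\le V_\vartheta(A\times B). \tag{7}$$
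To see this, take nonsingular submatrices $M_1$ of $A'\times B$ and $M_2$ of $A\times B'$, of total order $j\le2D$. Form the $j\times j$ matrix on their rows and columns, allowing repetitions. Subtracting the block on the rows of $M_1$ and the columns of $M_2$ makes it block triangular. That block has entries of magnitude at most $\vartheta$. Expanding the determinant of the difference into at most $4^j$ products of minors gives
$$|\det M_1\det M_2|\le4^j(2D)^j\vartheta^j\exp V_\vartheta(A\times B),$$
which proves (7).

Give $R$ generation zero. We maintain, for every cell $R'$ of generation $i$,
$$V_{12D(8D)^i\theta}(R')\le2^{h-i}.$$
If a cell $A\times B$ is active and has generation $i<h$, take its clean rectangle $A'\times B'$. By (7), one of $A'\times B$ and $A\times B'$ satisfies the condition for generation $i+1$. Split it off, and leave the remainder in generation $i$.

Each split removes at least an $e^{-\kappa}$ fraction of the cell. A cell therefore sheds at most $De^\kappa+1$ pieces before it is empty or inactive. There are at most $(De^\kappa+2)^h$ final cells, and those of generation $h$ are $Q\theta$-clean. □

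We now combine the lemmas. The range of magnitudes enters only through $h$ and through an entropy, which is why it may be so large.

**Lemma 4.** *If $\Pr[w(z)>0]\ge e^{-s}$, then some point $p$ has depth at least $\delta$ and satisfies $\nu\{w:w(p)>0\}\ge\delta$.*

*Proof.* Give each entry the label $\lceil\log_2|w(z)|\rceil$. Let $H(R)$ be the entropy of the label in $R$, using natural logarithms. By (2), $0\le H(R)\le s$. Let $\pi(R)$ be the density of positive entries, and choose $R_*$ maximizing
$$\frac{\pi(R)\,|R|^{1/T}}{s+H(R)} .$$
Comparison with the whole matrix gives $\pi_*:=\pi(R_*)\ge e^{-s}/2$ and $|R_*|\ge e^{-(s+1)T}$. From now on, measures are relative to $R_*$. Call a rectangle *negligible* if its measure is below $e^{-T}$.

**Consequences of maximality.** Partition $R_*$ into $K\le e^T$ rectangles $R_i$ of measures $p_i$. Then
$$\frac{p_i\pi(R_i)}{\pi_*}\le p_i\frac{s+H(R_i)}{s+H(R_*)}+2\big(p_i^{1-1/T}-p_i\big).$$
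By concavity, the last terms sum to at most $2(K^{1/T}-1)\le4(\ln K)/T$. Summing over all cells bounds the mutual information between the label and the cell:
$$\mathcal I:=H(R_*)-\sum_ip_iH(R_i)\le8s(\ln K)/T. \tag{8}$$
Summing over cells of total measure $p$ shows that their share of the positive entries is at most
$$2p+4(\ln K)/T. \tag{9}$$

**First partition.** Let $F(\vartheta)=\Pr[|w(z)|>\vartheta]$, and let $\theta_0\ge1$ be the least power of two with $F(\theta_0)\le\eta$. Declare a rectangle active if it is not negligible and $|w(z)|>\theta_0$ has density at most $4\eta$ in it.

Put $\Lambda=Q\theta_0$. Lemmas 1 and 3 partition $R_*$ into $e^{O(s\Delta/a)}$ cells. Each is negligible, $\Lambda$-clean, or *heavy*, meaning that its density exceeds $4\eta$. The heavy cells have total measure at most $1/4$.

**Second partition.** Consider the thresholds $\theta_0/(2Q^i)$ for $i\ge0$. At the first one, $F>\eta$, and $F$ can double at most $\log_2(1/\eta)$ times. Hence one of these thresholds, say $\theta$, satisfies
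$$F_*:=F(\theta)>\eta,\qquad F(Q\theta)\ge F_*/2,\qquad \ln(\Lambda/\theta)=O(s\ln^2D)\le s^3 .$$

Suppose that $w(z)>\theta$ has density at least $\delta_+$ in some non-negligible $\Lambda$-clean subrectangle of $R_*$. Then Lemma 2(a) finishes the proof, because in the original measures both bounds are at least
$$\exp(-(s+2)T-D^{0.9})\ge e^{-2sT}=\delta .$$

Assume that no such rectangle exists. Put $f=8F_*$ if $F_*\le1/8$, and $f=2s$ otherwise. Inside each $\Lambda$-clean cell, declare a rectangle active if it is not negligible and $|w(z)|\le\theta$ has density at least $e^{-f}$. Refine these cells by Lemmas 2(b) and 3. The total number $K$ of cells satisfies
$$\ln K=O\big(s\Delta/a+s^5\sqrt{Df}\big)=o(T).$$
Thus the negligible cells have total measure $o(1)$. Since $DF_*>\Delta=s^{300}$, inequality (8) gives, for either value of $f$,
$$\mathcal I=O\big(\eta/s+s^9\sqrt{f/D}\big)=o(F_*).$$

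**Contradiction.** Let $\alpha$ be the total measure of the $Q\theta$-clean cells. The event $|w(z)|>Q\theta$ is determined by the label, has probability at least $F_*/2$, and is absent from these cells. The label distribution of each such cell therefore has relative entropy at least $F_*/2$ with respect to that of $R_*$. Hence $\mathcal I\ge\alpha F_*/2$, and $\alpha=o(1)$.

Consider the cells that are neither heavy, negligible nor $Q\theta$-clean. They have total measure at least $3/4-o(1)$. In each of them, $|w(z)|\le\theta$ has density below $e^{-f}$.

If $F_*\le1/8$, then $|w(z)|>\theta$ has density at least $1-e^{-8F_*}\ge4F_*$ in these cells. This gives $F_*\ge(3-o(1))F_*$, which is impossible.

If $F_*>1/8$, then positive entries have density at most $e^{-2s}+\delta_+=o(\pi_*)$ in these cells. By (9), the other cells hold at most a $1/2+o(1)$ share of the positive entries. This is also impossible. □

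We can now prove that center sets exist. We use the following fact (Schrijver, 1986, Theorem 10.2). For a rational polyhedron in $\mathbb R^d$, the encoding length per inequality and the encoding length per generating point or ray, in shortest descriptions, bound each other within a factor $4d^2$. This holds regardless of the number of inequalities or generators.

**Theorem 1.** *Let $d$ be sufficiently large. Every probability measure on a finite subset of $\mathbb Q^d$, with coordinates of encoding length at most $2^{s/2}$, has a center set.*

*Proof.* Let $X$ be the support. The points of depth at least $\delta$ form the polytope
$$\bigcap\{\operatorname{conv}X':X'\subseteq X,\ \mu(X')>1-\delta\}.$$
Its vertices form a set $\mathcal V$ of points with encoding length $D^{O(1)}2^{s/2}$.

For each open halfspace $H$ with $\mu(H)\ge e^{-s}$, there is an affine function $w$ with $w\ge1$ on $H\cap(X\cup\mathcal V)$ and $w\le-1$ on the rest of $X\cup\mathcal V$. This linear system has a solution of encoding length $D^{O(1)}2^{s/2}$. We obtain at most $2^{2^s}$ functions, all satisfying (2) on $X$.

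Apply Lemma 4 with $\nu$ uniform on any nonempty subfamily. By Carathéodory's theorem, the resulting point is a convex combination of at most $D$ points of $\mathcal V$. At one of them, at least a $\delta/D$ fraction of the subfamily is positive. Select that vertex, delete those functions, and repeat.

The process ends after at most $D2^s/\delta+1\le\exp(3D/s^2)$ steps. The selected vertices meet every $H$. □

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that (P) has a certificate at level $\gamma$ with $k\le2^{d^{c_0}}$ halfspaces. Then Algorithm 1 reaches $\mathrm{UB}\le\gamma$ or $\mathrm{LB}>\gamma$ after an expected number of at most $2^{d^{1-c_0}}$ calls. It is given neither $\gamma$, $k$ nor the certificate.*

*Proof.* The candidates have encoding length $d^{O(1)}2^{d^{c_0}}\le2^{s/2}$. Thus Theorem 1 applies, and $\log_2|P|\le2^s$.

Consider an iteration that starts with $\mathrm{LB}\le\gamma<\mathrm{UB}$. Let $Z(\gamma)$ consist of the remaining candidates with objective value at most $\gamma$. Some $Z_i$ is contained in $Z(\gamma)$ and has at least half its size.

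If at least half of $Z_i$ satisfies $\varphi(y)\le\gamma$, then step 2.c obtains $\mathrm{UB}\le\gamma$ with probability at least $1/2$. The expected number of such iterations is at most two.

Otherwise, more than half of $Z_i$ violates the certificate. One of its halfspaces is therefore violated by a fraction at least $1/(2k)\ge e^{-s}$. The center set contains a point violating that halfspace, and this point lies outside $N$. Its cut removes at least $\delta|Z_i|\ge\delta|Z(\gamma)|/2$ members of $Z(\gamma)$. There are at most $2\delta^{-1}\ln|P|+1$ such iterations.

Each iteration uses at most $(2^s+1)(\exp(3D/s^2)+1)$ calls. The expected total is at most $\exp(6D/s^2)\le2^{d^{1-c_0}}$. □

**Corollary 1.** *Let $n=0$ and let Assumptions 1–3 hold. Suppose that at most $2^{d^{c_0}}$ cuts valid for $N$ give an MILP with the same, possibly empty, set of optimal solutions as (P). Then Algorithm 1 solves (P) exactly, and proves optimality or infeasibility, using at most $2\cdot2^{d^{1-c_0}}$ evaluations in expectation.*

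*Proof.* The cuts form a certificate at every level $\gamma\le v^*$. If (P) is infeasible, apply Theorem 2 at a level above all candidate values.

Otherwise, apply it first at $v^*$. Since $\mathrm{LB}\le v^*$, this gives $\mathrm{UB}=v^*$. Apply it also at a level below $v^*$ but above all smaller candidate values. This gives $\mathrm{LB}=v^*$. □

## 6 Conclusions

For convex MINLP problems with a small certificate, deep centers reduce the number of calls to $2^{d^{1-c_0}}$. The bound covers all polynomial certificate sizes and encoding lengths, and it needs no margin assumption on the certificate. It gives exact solutions in the pure integer case and uses the center-cut radius tolerance in the mixed case.

The result is asymptotic, and we have not optimized $c_0$. It does not provide a fast way to compute center sets, and it need not improve on the worst-case bound when the continuous variables far outnumber the integer ones. The best power of $d$ in the exponent lies between $1/2$ and $1-c_0$, and determining it remains open.
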